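\documentclass{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[parfill]{parskip}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand*\de{\mathop{}\!\mathrm{d}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathrm{score}}}
\newcommand{\mud}{\mu_{\mathrm{data}}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Gau}{\mathcal{N}(0,I)}
\numberwithin{equation}{section}

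\title{High-accuracy constrained generative modeling via confined Langevin dynamics on polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confined Langevin models keep the noising and denoising processes inside a constraint set by reflecting the velocity at its boundary. We show that, on convex polytopes, the boundary has only a logarithmic effect on the number of network evaluations. Suppose that the data have density at most $e^\Lambda$ relative to the uniform law, with a bound on the mean oscillation of this density. We take as forward process the zero-drift splitting chain, with random step sizes of the order of the diameter. We construct a sampler that never leaves the polytope and has total variation error $O(\eps+\esc)$, where $\esc$ is the $L^2$ error of the score. It uses $\widetilde O(\Lambda^2)$ network evaluations in expectation. The dimension, the number of facets, the aspect ratio, the oscillation bound and $1/\eps$ enter only polylogarithmically. For arbitrary data, after a small smoothing, the count is $\widetilde O(d)$ under box and difference constraints, and $\widetilde O(d^2)$ on any convex body in $\R^d$ if the model is run in an inscribed polytope. The dependence on $1/\eps$ remains polylogarithmic on nonconvex polyhedral domains, with a constant that depends on the domain. These bounds count network evaluations and do not include the cost of collisions or of the uniform initial sample.
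\end{abstract}

\section{Introduction}
A diffusion model \cite{ho,song} corrupts data with a Markov process, learns the score of the corrupted law, and uses it to run the process backwards. If the data obey hard constraints, one may ask that both processes obey them too. Reflected diffusion models \cite{lou,fishman} enforce this with a local time. Nordenh\"og and Sharma \cite{ns} proposed a kinetic alternative, the confined Langevin model, in which noise acts on the velocity and the boundary acts by specular reflection. They derived the time reversal formally, trained the network by implicit score matching, and tested several splitting samplers on small examples. Their work leaves open whether such a model can be sampled accurately in high dimension, and how the cost depends on the constraint set.

The available theory does not settle this. Holk, Strauch and Trottner \cite{hst1,hst2} obtain statistical rates for reflected models. Xu et al.\ \cite{xu} bound the cost of Riemannian diffusion models by a polynomial in the dimension and in $1/\eps$. For the forward confined Langevin dynamics, Leimkuhler, Sharma and Tretyakov \cite{lst} study integrators of weak order one and two under smoothness assumptions. Such smoothness is limited even when the boundary is smooth \cite{rw}, and polytopes have corners. Without constraints, much stronger results are known: the samplers of Chen, Chewi, Daskalakis and Rakhlin \cite{ccdr} and of Gatmiry, Chen and Salim \cite{gcs} have cost polylogarithmic in $1/\eps$. For arbitrary data with a second moment, the former uses $\widetilde O(d)$ score evaluations. Both rely on Gaussian noise in the position, which does not respect a boundary.

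\paragraph{Notation.}
We write $G\subset\R^d$, $d\geq2$, for the constraint set, $D$ for its diameter, $r$ for its inradius and $n(x)$ for the outward unit normal. The uniform law on $G$ is $u$, and $\nu:=u\otimes\Gau$. The scalar product is $\la a\cdot b\ra$. We use $\TV$, $\KL$ and $W_2$ for total variation distance, relative entropy and quadratic Wasserstein distance. The letter $C$ stands for absolute constants, and $\widetilde O$ hides logarithmic factors that are specified in Section~\ref{sec:complexity}.

\paragraph{Our contributions.}
We prove that the \textbf{confined Langevin model admits high-accuracy sampling with almost no dependence on the geometry of a convex polytope}. The results are Theorem~\ref{thm:main} and Corollary~\ref{cor:main}, summarized in Table~\ref{tab}. They cover initialization, discretization and score errors. The score error is the excess of an explicit denoising loss, and no regularity of the score or of the network is assumed. To our knowledge, these are the first bounds polylogarithmic in $1/\eps$ for a diffusion model confined by a boundary. Under box and difference constraints they match the worst-case order $\widetilde O(d)$ of the unconstrained sampler in \cite{ccdr}.

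\begin{table}[ht]
\centering
\caption{Expected number of network evaluations, for zero drift and random step sizes of mean $2D$.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
Constraint set & Data & Evaluations\\
\midrule
Convex polytope & Assumption~\ref{as:data} & $\widetilde O(\Lambda^2)$\\
Convex polytope of lattice type & Assumption~\ref{as:data} & $\widetilde O(\Lambda)$\\
Polyhedral domain, possibly nonconvex & Assumption~\ref{as:data} & $C_G\,\widetilde O(\Lambda^4)$\\
Box and difference constraints & arbitrary, smoothed & $\widetilde O(d)$\\
Convex body, via an inscribed polytope & arbitrary, smoothed & $\widetilde O(d^2)$\\
\bottomrule
\end{tabular}
\end{table}

We reverse the splitting chain itself, without comparing it to an SDE. Its billiard flights can be inverted exactly, and each velocity update poses a Gaussian denoising problem in $\R^d$. The difficulty is that a flight can make the law of the velocity very irregular, so that denoising might have to continue down to extremely small noise levels. Our main estimates, Propositions~\ref{prop:levels} and~\ref{prop:edges}, bound the number of levels that matter. The bound is logarithmic in the duration of the flights, however many collisions they contain. It comes from unfolding, the classical construction for polygonal billiards \cite{zk}, which also explains why these billiards have zero entropy \cite{bkm}.

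Three other ingredients come from earlier work. Denoising score matching on a split velocity update was proposed by Kong, Zhu and Tao \cite{kzt} for manifolds without boundary. Our accept--reject step is the first-order rejection sampling method of \cite{ccdr}. The convergence of the forward chain is an adaptation of hypocoercivity arguments from \cite{lu,mw,mitra,aamn}.

\section{The confined Langevin chain and its time-reversal}
Subsection~\ref{sub:setting} states the assumptions. Subsection~\ref{sub:forward} describes the forward chain, its convergence to equilibrium and its exact reversal.

\subsection{Constraint sets and data}\label{sub:setting}
\begin{assumption}\label{as:domain}
$G$ is a polyhedral domain: it is bounded, open and connected, and its boundary is Lipschitz and contained in the union of $m$ hyperplanes.
\end{assumption}
The \emph{edge set} $\Ed$ consists of the boundary points near which $G$ does not coincide with a half-space. It is closed, and it lies in the union of the pairwise intersections of the hyperplanes.

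We say that $G$ is of \emph{lattice type with mesh $a>0$} if the $m$ hyperplanes belong to the family
\begin{align}\label{eq:arr}
\mathcal A_a:\qquad \{x_i=al\},\quad \{x_i-x_j=al\},\quad\{x_i+x_j=al\},\qquad l\in\mathbb Z,\ i\ne j .
\end{align}
Examples are the unit cube, its subsets cut out by monotonicity constraints or by rational bounds on differences of coordinates, and the simplex in cumulative coordinates.

\begin{assumption}\label{as:data}
$\mud=fu$, where $f$ is extended by zero outside $G$. There are $\Lambda,K\geq1$ such that $0\le f\leq e^\Lambda$ and
\begin{align}\label{eq:osc}
\int_G\Big(f(x)-\inf_{|y-x|<\delta}f(y)\Big)u(\de x)\leq\frac{K\delta}{r}\qquad\text{for all }\delta>0 .
\end{align}
\end{assumption}
The density may vanish, jump and have any number of modes. Only $\log K$ will enter the cost. Every law on a convex body satisfies the assumption after a small smoothing, as the proof of Corollary~\ref{cor:main} shows.

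\subsection{The splitting chain}\label{sub:forward}
The confined Langevin dynamics of \cite{ns}, with zero drift and friction $\gamma>0$, is
\begin{align}
\de X_t=V_t\de t,\qquad \de V_t=-\gamma V_t\de t+\sqrt{2\gamma}\de W_t,
\end{align}
with the jump $V\mapsto V-2\la n(X)\cdot V\ra n(X)$ whenever $X\in\partial G$. As in \cite{lst,ns}, we split it into a flight A$_c$ and an Ornstein--Uhlenbeck step O.

Let $A_c(x,v;t)$, $t\in\R$, be the billiard flow, with all collisions performed. It is defined for all times from $\nu$-almost every point, and it preserves $\nu$ and the speed \cite[Chapter~6]{cfs}. Put
\[
\sigma_t:=\sqrt{1-e^{-2t}},\qquad \mathcal O_tg(x,v):=\E\, g(x,e^{-t}v+\sigma_t\xi),\quad \xi\sim\Gau .
\]
The operators $\mathcal O_t$ form a self-adjoint semigroup on $L^2(\nu)$.

\paragraph{Forward process.}
Fix $\gamma:=1/(2D)$ and a nominal step size $h\in(0,2D]$, and let $\tau:=\gamma h\leq1$. Fix also durations $h_1,\dots,h_N>0$, with sum $T$. Starting from $(X_0,V_0)\sim\mud\otimes\Gau$, the chain [A$_c$O] is
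\begin{align}\label{eq:forward}
(X_k,V_k^-)=A_c(X_{k-1},V_{k-1};h_k),\qquad V_k=e^{-\tau}V_k^-+\sigma_\tau\xi_k,
\end{align}
with independent $\xi_k\sim\Gau$. We write $\rho_k$ for the law of $(X_k,V_k)$. The flights join into a continuous \emph{forward path} $X(s)$, $0\le s\le T$, with velocity $V(s)$.

To avoid resonances we draw the durations at random, once, before training. All laws and scores refer to the realized durations. Their randomness is used in the next proposition, whereas Sections~\ref{sec:approx} and~\ref{sec:loss} apply to any durations.

\begin{proposition}\label{prop:mix}
Let Assumptions~\ref{as:domain}--\ref{as:data} hold, and let the $h_k$ be independent exponential variables of mean $h$. Expectations below are over the $h_k$.
\begin{enumerate}[label=(\roman*)]
\item If $G$ is convex, then $\E\,\KL(\rho_N|\nu)\leq2\Lambda e^{-N\tau/12}$.
\item In general, $\E\,\KL(\rho_N|\nu)\leq e^{\Lambda-cN}$ for some $c=c(G,h)>0$.
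\end{enumerate}
\end{proposition}
Part (i) follows the method of Lu \cite{lu}, Monmarch\'e and Wang \cite{mw}, and Mitra et al.\ \cite{mitra}, who treat potentials on $\R^d$. Part (ii) follows \cite{aamn}. Sharp $L^2$ rates for the continuous dynamics with a convex boundary are given in \cite{el,dfz}.

\paragraph{Time-reversal of the chain.}
Write the law of $(X_k,V_k^-)$ as $g_k\nu$. Since both steps preserve $\nu$, we have $0\le g_k\leq e^\Lambda$. For $t>0$ and an independent $\xi\sim\Gau$, let
\begin{align}
V_{k,t}:=e^{-t}V_k^-+\sigma_t\xi,\qquad g_{k,t}:=\mathcal O_tg_k,\qquad s_{k,t}:=\nabla_v\log g_{k,t},
\end{align}
with $s_{k,t}:=0$ where $g_{k,t}=0$. Then $(X_k,V_{k,t})$ has law $g_{k,t}\nu$, and $\rho_k=g_{k,\tau}\nu$. By Bayes' rule and reversibility, the kernel that fixes $x$ and replaces $v$ by a sample from
\begin{align}\label{eq:bayes}
\frac{g_{k,t}(x,v')}{g_{k,t+\Delta}(x,v)}\;\mathcal N(e^{-\Delta}v,\sigma_\Delta^2I)(\de v')
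\end{align}
sends $g_{k,t+\Delta}\nu$ to $g_{k,t}\nu$. The map $A_c(\cdot\,;-h_k)$ sends $g_k\nu$ to $\rho_{k-1}$. Both statements are exact for every step size.

\section{Approximating the time-reversal}\label{sec:approx}
In Subsection~\ref{sub:sampler} we implement \eqref{eq:bayes} with a score network. In Subsection~\ref{sub:levels} we determine the noise level at which denoising may stop.

\subsection{Simulating the reverse process}\label{sub:sampler}
Choose a tolerance $\eta\in(0,1/3]$ and an integer $J\geq1$. Define
\begin{equation}\label{eq:param}
\begin{gathered}
\ell:=\log(1/\eta),\qquad\lambda:=2+\Lambda+\ell,\qquad\kappa:=\frac1{1000\,\lambda\ell},\\
t_j:=\tau(1+\kappa)^{-j}\quad(0\le j\le J),\qquad\Delta_j:=t_{j-1}-t_j=\kappa t_j .
\end{gathered}
\end{equation}
Let $s_\theta(k,t,x,v)$ be any measurable approximation of $s_{k,t}(x,v)$, and let $\clip$ be the projection of $\R$ onto $[-1,1]$.

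\paragraph{The S step.}
The update $S_{k,j}(x,v)$ lowers the noise level from $t_{j-1}$ to $t_j$. With $\Delta=\Delta_j$, it is computed as follows.
\begin{enumerate}
\item Draw $\xi\sim\Gau$ and $M\sim\mathrm{Poisson}(2)$.
\item For $i=1,\dots,M$, draw $\xi_i'\sim\Gau$ and $\phi_i$ uniform on $[0,\pi/2]$, and set
\begin{gather*}
\zeta_i=\xi\sin\phi_i+\xi_i'\cos\phi_i,\qquad\zeta_i'=\xi\cos\phi_i-\xi_i'\sin\phi_i,\\
w_i=\clip\Big(\frac{\pi\sigma_\Delta}{2}\big\la s_\theta(k,t_j,x,e^{-\Delta}v+\sigma_\Delta\zeta_i)\cdot\zeta_i'\big\ra\Big).
\end{gather*}
\item Return $e^{-\Delta}v+\sigma_\Delta\xi$ with probability $\prod_{i\le M}(1+w_i)/2$. Otherwise restart.
\end{enumerate}
All draws are independent. This is the rejection method of \cite{ccdr}, with the forward O step as proposal.

\paragraph{The scheme [S$^J$A$_c$].}
Draw $(Q,P)\sim\nu$. For $k=N,\dots,1$, perform
\begin{align}\label{eq:sampler}
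P\leftarrow S_{k,j}(Q,P)\ \text{ for }j=1,\dots,J,\qquad\text{then}\qquad(Q,P)\leftarrow A_c(Q,P;-h_k).
\end{align}
Output $Q$, and call its law $\hat\mu$. Only the flights move the position, so it stays in $\bar G$ for every network. All intermediate laws are absolutely continuous, so the flights are almost surely defined.

\subsection{The number of noise levels}\label{sub:levels}
The scheme treats $g_{k,t_J}\nu$ as though it were $g_k\nu$. The resulting error is controlled by
\[
p_\Ed(\delta):=\PP\big(\dist(X(s),\Ed)\leq\delta\text{ for some }s\in[0,T]\big).
\]
\begin{proposition}\label{prop:levels}
Under Assumptions~\ref{as:domain}--\ref{as:data}, for all $k\le N$ and $t,\delta>0$,
\begin{align}\label{eq:levels}
\TV(g_{k,t}\nu,g_k\nu)\leq\frac{K\delta}r+p_\Ed(\delta)+\frac{2d\,tT^2}{\delta^2}.
\end{align}
\end{proposition}

\begin{proposition}\label{prop:edges}
Let Assumptions~\ref{as:domain}--\ref{as:data} hold.
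\begin{enumerate}[label=(\roman*)]
\item There is $\omega=\omega(G)<\infty$ such that $p_\Ed(\delta)\leq4e^\Lambda\omega^2\delta(\delta+T\sqrt d)$. If $G$ is convex, one may take $\omega=md/r$.
\item If $G$ is of lattice type with mesh $a$, then for $0<\delta\leq s_0\leq\min(a,h_1)$,
\[
p_\Ed(\delta)\leq\frac{2K\sqrt d\,s_0}{r}+\frac{Cd^4T\delta^{1/2}}{s_0^{3/2}}.
\]
\end{enumerate}
\end{proposition}
The levels $t_j$ decrease geometrically. Hence only the logarithms of the quantities in these bounds affect $J$.

\section{Score-matching loss function}\label{sec:loss}
The network is trained by regression on samples of \eqref{eq:forward}, as in \cite{vincent,kzt}:
\begin{align}\label{eq:loss}
\mathrm{Loss}(\theta):=\sum_{k=1}^N\sum_{j=1}^J\Delta_j\,\E\Big|s_\theta(k,t_j,X_k,V_{k,t_j})-V_{k,t_j}+\frac{\xi}{\sigma_{t_j}}\Big|^2 .
\end{align}
No divergence, boundary integral or heat kernel of $G$ appears. We measure the error of the network in the usual time-integrated norm,
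\begin{align}
\esc^2:=\sum_{k=1}^N\sum_{j=1}^J\Delta_j\,\E\big|s_\theta(k,t_j,X_k,V_{k,t_j})-s_{k,t_j}(X_k,V_{k,t_j})\big|^2 .
\end{align}
The weights sum to at most $N\tau$.

\begin{proposition}\label{prop:loss}
$\mathrm{Loss}(\theta)=\esc^2+c_0$, where $c_0<\infty$ does not depend on $\theta$.
\end{proposition}

\begin{proposition}\label{prop:error}
Let Assumptions~\ref{as:domain}--\ref{as:data} hold. The scheme \eqref{eq:sampler} uses at most $15NJ$ network evaluations in expectation. If $\TV(g_{k,t_J}\nu,g_k\nu)\leq\eta$ for all $k$, then
\begin{align}\label{eq:error}
\TV(\hat\mu,\mud)\leq\TV(\rho_N,\nu)+C\esc+CNJ\sqrt\eta .
\end{align}
\end{proposition}

\section{Complexity of constrained generation}\label{sec:complexity}
We now combine these estimates. For $0<\eps<1/4$, put
\begin{align}
L:=\log\frac{d\,K\Lambda D\log m}{r\tau\eps}.
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:domain}--\ref{as:data} hold. Let $0<h\leq2D$, $\tau=h/(2D)$, and let the $h_k$ be independent exponential variables of mean $h$. One can choose $N,J,\eta$ such that, with probability at least $1-3\eps$ over the $h_k$, every network satisfies
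\begin{align}\label{eq:main}
\TV(\hat\mu,\mud)\leq C(\eps+\esc),
\end{align}
and the expected number of network evaluations is at most
\begin{enumerate}[label=(\roman*)]
\item $C\tau^{-1}L^2(\Lambda+L)(\Lambda+L+\log m)$, if $G$ is convex;
\item $C\tau^{-1}L_a^3(\Lambda+L_a)$ with $L_a:=L+\log(2+D/a)$, if $G$ is convex and of lattice type with mesh $a$;
\item $C_{G,h}\,(\Lambda+\log(K/\eps))^4$ in general, where $C_{G,h}$ depends only on $G$ and $h$.
\end{enumerate}
\end{theorem}
The step size does not have to shrink with $\eps$. For $h=2D$ and convex $G$, the forward chain has only $N=O(\log(\Lambda/\eps))$ steps.

For data without a density, we first apply a small smoothing, which plays the role of early stopping.

\begin{corollary}\label{cor:main}
Let $\Omega\subset\R^d$ be a compact convex body of diameter $D$, whose largest inscribed ball is $B(0,r)$. Let $X$ have any law on $\Omega$, and let $0<\eps<1/4$. Take as training data $(1-2\eps)X+\eps U$, where $U$ is independent and uniform on $B(0,r)$. There is a convex polytope $G\subset\Omega$ on which the model has the following properties.

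With probability at least $1-3\eps$ over the durations, its output $Q$ can be coupled with $X$ so that
\[
\PP(|Q-X|>3\eps D)\leq C(\eps+\esc).
\]
The expected number of network evaluations is at most $Cd^2\log^4\frac{dD}{r\eps}$. If $\Omega$ is defined by inequalities of the forms $\pm x_i\leq c$ and $\pm x_i\pm x_j\leq c$, with arbitrary real right-hand sides, it is at most $Cd\log^4\frac{dD}{r\eps}$.
\end{corollary}

The scope of these results is as follows.
\begin{itemize}
\item They concern the chain \eqref{eq:forward} and the sampler \eqref{eq:sampler}, in exact arithmetic. They give no rates for the particular samplers tested in \cite{ns}.
\item Flights and the uniform initial sample use no network evaluations, and their cost is not counted. An error in the initial law adds its total variation distance to \eqref{eq:main}.
\item On a domain of lattice type, a flight of duration $s$ and speed $|v|$ has at most $d^2(1+2s|v|/a)$ collisions. For general polytopes we have no collision bound polynomial in $\Lambda$. The polytope inscribed in a curved body may have exponentially many facets.
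\item We do not bound the work needed to make $\esc$ small. Longer flights may produce scores that are harder to learn.
\end{itemize}
All proofs are in Appendix~\ref{app}.

\appendix
\section{Technical results}\label{app}

\subsection{Proofs related to the number of noise levels}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:levels}}]
The \emph{backward chain} from a point $z$ applies $A_c(\cdot\,;-h_k)$, then an O step of length $\tau$, then $A_c(\cdot\,;-h_{k-1})$, and so on, ending with $A_c(\cdot\,;-h_1)$. Densities relative to $\nu$ evolve by composition with the inverse flights and by $\mathcal O_\tau$. Hence $g_k(z)$ is the expectation of $f$ at the final position of this chain.

Let $Z=(X,V)\sim\nu$, and let $Z'=(X,V')$ with $V'=e^{-t}V+\sigma_t\xi$. Run backward chains from $Z$ and $Z'$, coupled as described below, with final positions $Y$ and $Y'$. The first chain is independent of $\xi$. Then $\E[f(Y)|Z]=g_k(Z)$ and $\E[f(Y')|Z]=g_{k,t}(Z)$, so
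\begin{align}\label{eq:tvcouple}
\TV(g_{k,t}\nu,g_k\nu)=\E\big(g_k(Z)-g_{k,t}(Z)\big)_+\leq\E\big(f(Y)-f(Y')\big)_+ .
\end{align}
Let $E$ be the event that $T|V-V'|<\delta$ and that the path from $Z$ stays at distance greater than $\delta$ from $\Ed$. We construct a coupling for which $|Y-Y'|<\delta$ on $E$.

Glue two copies of $\bar G\setminus\Ed$ along $\partial G\setminus\Ed$. The result is a flat Riemannian manifold $\mathcal M$ without boundary. The folding map $\mathcal M\to\bar G$ is $1$-Lipschitz and takes geodesics to billiard paths. A geodesic can be continued as long as its image stays away from $\Ed$. Consequently, at a point whose image is farther than $\delta$ from $\Ed$, the exponential map is defined on the ball of radius $\delta$. By flatness it is a local isometry there. The O step is invariant in law under orthogonal maps, so both chains lift to $\mathcal M$.

Let $y(s)$ be the lifted path from $Z$, where $s$ is elapsed backward time. Along it define two vector fields $b$ and $c$. The field $b$ starts at $V'-V$, is parallel during flights, and is multiplied by $e^{-\tau}$ at each O step. The field $c$ starts at $0$ and has covariant derivative $-b$. Thus $|c(s)|\leq T|V-V'|$. As long as the conditions defining $E$ hold, set
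\[
y'(s):=\exp_{y(s)}c(s).
\]
In the flat coordinates given by the exponential map, $y'=y+c$ is affine in $s$ during a flight. It is therefore a geodesic, and its velocity variable is that of the first chain plus $b$. At an O step, this variable undergoes an O step whose noise is the parallel transport, from $y$ to $y'$, of the first chain's noise. That transport is an orthogonal map determined by the past. The transported noise is thus again standard Gaussian given the past. We use it for the second chain until a condition defining $E$ fails, and use independent noise afterwards. This is a valid coupling, and $|Y-Y'|<\delta$ on $E$.

Since $Y\sim u$, \eqref{eq:osc} bounds the right side of \eqref{eq:tvcouple} by
\[
K\delta/r+\E[f(Y)\mathbf 1_{E^c}].
\]
The chain from $Z$ is the time reversal of the stationary forward chain. Weighting by $f(Y)$ makes it the reversal of the forward chain started from the data. Under this weighted law, the path comes within $\delta$ of $\Ed$ with probability at most $p_\Ed(\delta)$. Both forward steps preserve the identity $\E|V|^2=d$, so
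\[
\E\big[f(Y)|V-V'|^2\big]=d\big((1-e^{-t})^2+\sigma_t^2\big)\leq2dt .
\]
Markov's inequality now gives \eqref{eq:levels}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:edges}}]
For a closed set $\mathcal S$, the function $\min\{1,(2-\dist(x,\mathcal S)/\delta)_+\}$ is $\delta^{-1}$-Lipschitz. Differentiating it along a Lipschitz path $x(s)$ gives
\begin{align}\label{eq:hit}
\mathbf 1_{\{\min_{s_0\le s\le T}\dist(x(s),\mathcal S)\leq\delta\}}\leq\mathbf 1_{\{\dist(x(s_0),\mathcal S)\leq2\delta\}}+\frac1\delta\int_{s_0}^T|\dot x(s)|\mathbf 1_{\{\dist(x(s),\mathcal S)\leq2\delta\}}\de s .
\end{align}

(i) The set $\Ed$ lies in at most $m^2$ affine subspaces of codimension two, and $G$ is bounded. Hence $u(\dist(x,\Ed)\leq\delta)\leq\omega^2\delta^2$ for some finite $\omega$.

If $G$ is convex, we use the Rogers--Shephard inequality \cite{rs}. It states that the area of the projection of $G$ onto a plane, times the volume of any section orthogonal to that plane, is at most $\binom d2|G|$. Every such projection has area at least $\pi r^2$. The $\delta$-neighborhood of an affine subspace of codimension two therefore has $u$-measure at most $\binom d2\delta^2/r^2$. This gives $\omega=md/r$.

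In the stationary chain, $(X(s),V(s))\sim\nu$ for every $s$. By \eqref{eq:hit} with $s_0=0$ and $\mathcal S=\Ed$, its hitting probability is at most $(1+T\sqrt d/\delta)(2\omega\delta)^2$. Starting from the data multiplies probabilities by at most $e^\Lambda$.

(ii) Let $\Gamma$ be the group generated by signed permutations of coordinates and translations by $a\mathbb Z^d$. It preserves $\mathcal A_a$ and contains the reflection in every hyperplane of $\mathcal A_a$. Let $\mathcal S$ be the union of the intersections of two nonparallel hyperplanes of $\mathcal A_a$. Then $\mathcal S$ is $\Gamma$-invariant and contains $\Ed$.

Undo the successive reflections of the forward path. This gives a path $\tilde X(s)\in\Gamma X(s)$ which is straight during each flight and satisfies
\[
\dist(X(s),\Ed)\geq\dist(\tilde X(s),\mathcal S).
\]
Its noises are orthogonal images of the $\xi_k$ under maps determined by the past. They are therefore independent standard Gaussians, independent of $(X_0,V_0)$. It follows that $\tilde X(s)-X_0$ is an isotropic Gaussian independent of $X_0$. For $s\geq s_0$ its coordinates have standard deviation at least $s_0$, because the coefficient of $V_0$ is at least $\min(s,h_1)$.

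The family \eqref{eq:arr} has $d^2$ normals $\alpha$, namely $e_i$ and $e_i\pm e_j$ with $i<j$. The lines spanned by two distinct normals $\alpha,\alpha'$ make an angle of at least $\pi/4$. Hence $\la\alpha\cdot\tilde X(s)\ra$, and then $\la\alpha'\cdot\tilde X(s)\ra$ conditionally on it, are Gaussian given $X_0$, with standard deviations at least $s_0/2$. Such a variable lies within $3\delta$ of $a\mathbb Z$ with probability at most $C\delta(1/a+1/s_0)\leq C\delta/s_0$. A union bound yields
\[
\PP\big(\dist(\tilde X(s),\mathcal S)\leq2\delta\big)\leq Cd^4\delta^2/s_0^2,\qquad s\geq s_0 .
\]
The velocity of $\tilde X$ is standard Gaussian at each time. By \eqref{eq:hit} and H\"older's inequality, the hitting probability on $[s_0,T]$ is at most
\[
\frac{Cd^4\delta^2}{s_0^2}+\frac{CT\sqrt d}\delta\Big(\frac{d^4\delta^2}{s_0^2}\Big)^{3/4}\leq\frac{Cd^4T\delta^{1/2}}{s_0^{3/2}} .
\]
For the forward path to come within $\delta$ of $\Ed$ before time $s_0$, we need $\dist(X_0,\partial G)\leq\delta+s_0|V_0|$. Since $f$ vanishes outside $G$, \eqref{eq:osc} gives $\mud(\dist(x,\partial G)\leq y)\leq Ky/r$. By independence, this event has probability at most $2K\sqrt d\,s_0/r$. This proves (ii).

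Finally, each collision corresponds to a crossing of $\mathcal A_a$ by $\tilde X$. A segment of length $s|v|$ has at most $d^2(1+2s|v|/a)$ crossings, which is the collision bound stated in Section~\ref{sec:complexity}.
\end{proof}

\subsection{Proofs related to the loss function and the sampler}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:loss}}]
Given $X_k=x$, the Lebesgue density of $V_{k,t}$ is proportional to $g_{k,t}(x,v)e^{-|v|^2/2}$. Differentiating its representation as a Gaussian mixture gives
\[
s_{k,t}(X_k,V_{k,t})=\E\big[V_{k,t}-\xi/\sigma_t\,\big|\,X_k,V_{k,t}\big].
\]
The claim is the orthogonality property of conditional expectation.
\end{proof}

Fix $k$ and $j$. Let $\mathsf R_z$ be the exact kernel \eqref{eq:bayes} from level $t_{j-1}$ to level $t_j$, started at $z=(x,v)$. Let $\mathsf S^\theta_z$ be the law of the S step, and let $\mathsf S_z$ be its law when $s_\theta$ is the exact score.

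\begin{lemma}\label{lem:step}
An S step uses at most $15$ evaluations in expectation, and $\KL(\mathsf S_z|\mathsf S_z^\theta)\leq4$ for all $z$. If $g_{k,t_{j-1}}(z)\geq\eta$, then $\TV(\mathsf S_z,\mathsf R_z)\leq5\eta$ and
\begin{align}\label{eq:stepkl}
\KL(\mathsf S_z|\mathsf S_z^\theta)\leq C\eta+C\Delta_j\int|s_\theta(k,t_j,x,v')-s_{k,t_j}(x,v')|^2\,\mathsf R_z(\de v').
\end{align}
\end{lemma}

\begin{proof}
Write $t=t_j$ and $\Delta=\Delta_j$. Let $w^\theta(\xi):=\E[w_1|\xi]\in[-1,1]$, and let $w$ be the same function for the exact score. Given $\xi$, a trial is accepted with probability
\[
\E\Big[\Big(\frac{1+w^\theta(\xi)}2\Big)^M\,\Big|\,\xi\Big]=e^{w^\theta(\xi)-1}\geq e^{-2}.
\]
By Wald's identity the expected cost is at most $2e^2<15$. In the variable $\xi$, the laws $\mathsf S_z^\theta$ and $\mathsf S_z$ have densities proportional to $e^{w^\theta}$ and $e^{w}$ relative to $\Gau$. Their log-ratio is bounded by $4$. With $\chi=w^\theta-w\in[-2,2]$, we also have
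\begin{align}\label{eq:klw}
\KL(\mathsf S_z|\mathsf S_z^\theta)=\log\E_{\mathsf S_z}e^{\chi}-\E_{\mathsf S_z}\chi\leq\E_{\mathsf S_z}(e^\chi-1-\chi)\leq C\,\E\chi(\xi)^2 .
\end{align}

\emph{Concentration of the log-density.} Assume now that $g_{k,t+\Delta}(z)\geq\eta$, so that $g_{k,t}(x,\cdot)$ is positive and smooth. Gaussian integration by parts shows that $s_{k,t}$ equals $e^{-t}/\sigma_t$ times the mean of a law whose density relative to $\Gau$ is at most $e^\Lambda/g_{k,t}$. The squared mean of any law is at most twice its entropy relative to $\Gau$. Since $e^{-2t}/\sigma_t^2\le1/(2t)$, we obtain the standard bound
\[
|s_{k,t}|^2\leq(\Lambda-\log g_{k,t})/t .
\]
Set $F(\xi):=\log g_{k,t}(x,e^{-\Delta}v+\sigma_\Delta\xi)$ and $R:=(1+\Lambda-F)^{1/2}$. From $\sigma_\Delta^2\leq2\kappa t$ we get
\[
|\nabla F|^2\leq2\kappa R^2,\qquad|\nabla R|^2\leq\kappa/2 .
\]
Let $\bar R=\E R$ and $Y=R-\bar R$. Gaussian concentration and the Gaussian Poincar\'e inequality give
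\begin{align}\label{eq:conc}
\E e^{cY}\leq e^{c^2\kappa/4},\qquad\PP(\pm Y\geq y)\leq e^{-y^2/\kappa},\qquad\E Y^2\leq\kappa/2 .
\end{align}
We have $\E e^F\geq\eta$ and $e^F\leq e^\Lambda$, so $\PP(e^F\geq\eta/2)\geq\eta e^{-\Lambda}/2\geq e^{-\lambda}$. On this event $R\leq\sqrt\lambda$. The lower tail bound in \eqref{eq:conc} then forces $\bar R\leq\sqrt\lambda+\sqrt{\kappa\lambda}\leq2\sqrt\lambda$.

Put $F_0:=F-\E F=-2\bar RY-Y^2+\E Y^2$. Then
\[
\E e^{F_0}\geq1,\qquad\E e^{2F_0}\leq e^{\kappa+16\kappa\lambda}\leq2 .
\]
In the variable $\xi$, the law $\mathsf R_z$ has density $e^{F_0}/\E e^{F_0}$. On the set $E:=\{|Y|\leq1/(5\sqrt\lambda)\}$ we have $F_0\geq-1$, so this density is at least $1/4$. Moreover $\PP(E^c)\leq2e^{-40\ell}\leq\eta$.

\emph{Clipping error.} Let $U:=\frac\pi2\la\nabla F(\zeta_1)\cdot\zeta_1'\ra$. Since $\zeta_1'=\partial\zeta_1/\partial\phi_1$, integration over $\phi_1$ gives $\E[U|\xi]=F_0(\xi)$. The vectors $\zeta_1$ and $\zeta_1'$ are independent standard Gaussians. Given $\zeta_1$, the variable $U$ is thus a centered Gaussian with variance at most $5\kappa R(\zeta_1)^2$. Hence $\E U^2\leq1$, and
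\[
\PP(|U|>1)\leq\PP(R>3\sqrt\lambda)+2e^{-1/(90\kappa\lambda)}\leq3\eta^{11}\leq\eta^4 .
\]
As $w(\xi)=\E[\clip\, U|\xi]$, the Cauchy--Schwarz inequality gives $\E|w-F_0|\leq\eta^2$. Using it again,
\[
\TV(\mathsf S_z,\mathsf R_z)\leq\frac{\E|e^{F_0}-e^w|}{\E e^{F_0}}\leq\E\big[(e^{F_0}+e)\min(1,|F_0-w|)\big]\leq(\sqrt2+e)\eta\leq5\eta .
\]

\emph{Score error.} Clipping is bounded by one and is $1$-Lipschitz. By Jensen's inequality and integration over $\zeta_1'$,
\[
\E\chi(\xi)^2\leq4\PP(E^c)+\frac{\pi^2\sigma_\Delta^2}4\,\E\big[\mathbf 1_E(\zeta_1)\,|s_\theta-s_{k,t}|^2(x,e^{-\Delta}v+\sigma_\Delta\zeta_1)\big].
\]
On $E$ the Gaussian law is at most $4\mathsf R_z$, and $\sigma_\Delta^2\le2\Delta$. Together with \eqref{eq:klw}, this proves \eqref{eq:stepkl}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:error}}]
The cost follows from Lemma~\ref{lem:step}. For the error, consider first the scheme with exact scores, started from $\rho_N$. We compare its law before the update $(k,j)$ with the ideal law $g_{k,t_{j-1}}\nu$.

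Under the ideal law, the set $\{g_{k,t_{j-1}}<\eta\}$ has probability at most $\eta$. By Lemma~\ref{lem:step}, an S step increases the distance from the ideal law by at most $6\eta$. By hypothesis, a flight increases it by at most $\eta$. All these distances, including that of the output from $\mud$, are therefore at most $7NJ\eta$.

Next compare this scheme with the one that uses $s_\theta$, also started from $\rho_N$. By the chain rule, the relative entropy of their path laws is the sum of the expectations of $\KL(\mathsf S_z|\mathsf S_z^\theta)$ along the first scheme. Each integrand is at most $4$, so taking its expectation under the ideal law instead changes it by at most $28NJ\eta$. The kernel $\mathsf R$ sends $g_{k,t_{j-1}}\nu$ to $g_{k,t_j}\nu$. Hence \eqref{eq:stepkl} bounds the sum by
\[
C\esc^2+CN^2J^2\eta .
\]
Apply Pinsker's inequality. Replacing the initial law $\rho_N$ by $\nu$ adds at most $\TV(\rho_N,\nu)$, which gives \eqref{eq:error}.
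\end{proof}

\subsection{Convergence of the forward chain}
Let $G$ be convex, and let $(X,V)$ have a law $\rho$ with bounded density relative to $\nu$. Write $H=\KL(\rho|\nu)=H_x+H_v$, where $H_x$ is the entropy of the law of $X$ relative to $u$. Let $\mathcal T$ be the optimal transport map from the law of $X$ to $u$. Following \cite{lu}, define
\[
\mathcal J(\rho):=\E\la V\cdot(X-\mathcal T(X))\ra .
\]
We use the following facts from \cite[Chapters~2 and~4]{villani}. For a random vector $Y$ with a density $p$ and finite second moment, let $\mathcal C(Y)$ be the maximum of $\E\la Y\cdot U\ra$ over couplings with $U\sim u$. Then
\[
\mathcal C(Y)=\min_{\psi\text{ convex}}\Big(\E\psi(Y)+\int\psi^*\de u\Big).
\]
The optimal coupling is $U=\nabla\psi(Y)$ for a minimizer $\psi$, and $\nabla\psi$ is unique $p$-almost everywhere. The absolutely continuous part of the Hessian satisfies $\det\nabla^2_{\rm ac}\psi=|G|\,p$, $p$-almost everywhere.

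\begin{lemma}\label{lem:flight}
Let $\rho^t$ be the image of $\rho$ under $A_c(\cdot\,;t)$. Then, for $t\geq0$,
\[
\mathcal J(\rho^t)-\mathcal J(\rho)\leq\int_0^t(2H_v-H_x)(\rho^s)\de s .
\]
\end{lemma}

\begin{proof}
Let $(X^t,V^t)$ be the flight, and let $e_0=\E|V^t|^2$, which is constant. Fix $y\in\bar G$. At a collision, the derivative of $\frac12|X^t-y|^2$ jumps by $-2\la n\cdot V^{t-}\ra\la n\cdot(X^t-y)\ra$. This is nonpositive because $G$ is convex. Between collisions the second derivative is $|V|^2$. Hence
\begin{align}\label{eq:closer}
|X^{t+s}-y|^2\leq|X^t+sV^t-y|^2\qquad(s\in\R,\ y\in\bar G).
\end{align}
Let $\mathcal W(t):=\frac12W_2^2(\mathrm{law}(X^t),u)$. Taking $y=\mathcal T(X^t)$ gives
\begin{align}\label{eq:super}
\mathcal W(t+s)\leq\mathcal W(t)+s\mathcal J(\rho^t)+e_0s^2/2 .
\end{align}
It suffices to prove $\mathcal W''\leq2H_v-H_x$ in distributions. Indeed, subtracting a second primitive of $2H_v-H_x$ then makes $\mathcal W$ concave. By \eqref{eq:super}, $\mathcal J(\rho^t)-\int_0^t(2H_v-H_x)$ is a supergradient of this concave function at $t$, so it is nonincreasing.

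Let $Z\sim\mathcal N(0,\beta^2I)$ be independent of the flight, and define $\mathcal W_\beta$ as $\mathcal W$ with $X^t+Z$ in place of $X^t$. Fix $t$, drop it from the notation, and put
\[
Y=X+Z,\qquad\bar V=\E[V|X],\qquad\Sigma=\mathrm{Cov}(V|X).
\]
Let $U\sim u$ be optimally coupled with $Y+sV$. Since $Z$ is centered and independent of the flight, \eqref{eq:closer} implies $\E|X^{t+s}+Z-U|^2\leq\E|Y+sV-U|^2$. Applying this for $s$ and $-s$ and expanding the squares, we get
\begin{gather}\label{eq:second}
\mathcal W_\beta(t+s)+\mathcal W_\beta(t-s)-2\mathcal W_\beta(t)\leq e_0s^2-\mathcal B(s),\\
\mathcal B(s):=\mathcal C(Y+sV)+\mathcal C(Y-sV)-2\mathcal C(Y).\nonumber
\end{gather}
Testing with the optimal partner of $Y$ shows that $\mathcal B\geq0$, and also that $\mathcal C(Y+s\bar V)+\mathcal C(Y-s\bar V)\geq2\mathcal C(Y)$. In particular $\mathcal W_\beta$ is semiconcave.

Let $\psi_s$ be the optimal potential of $Y+sV$, normalized by $\psi_s(0)=0$, and let $\bar\psi_s(x):=\E\psi_s(x+Z)$. By duality,
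\[
\mathcal B(s)\geq\sum_\pm\big(\mathcal C(Y\pm sV)-\mathcal C(Y\pm s\bar V)\big)\geq\sum_\pm\E\big[\bar\psi_{\pm s}(X\pm sV)-\bar\psi_{\pm s}(X\pm s\bar V)\big].
\]
The gradients of the $\psi_s$ lie in $\bar G$, so the derivatives of $\bar\psi_s$ of orders one to three are bounded uniformly in $s$. Every locally uniform limit of $\psi_s$ as $s\to0$ is optimal for $Y$. Since $Y$ has a positive density, this limit is $\psi_0$. Thus $\nabla^2\bar\psi_s\to\nabla^2\bar\psi_0$ pointwise. In the Taylor expansion of the last display the linear terms cancel, and
\[
\liminf_{s\to0}s^{-2}\mathcal B(s)\geq\E\tr(A\Sigma),\qquad A:=\nabla^2\bar\psi_0(X).
\]

The Hessian of $\psi_0$ is a positive matrix measure, so $\nabla^2\bar\psi_0(x)\geq\E\nabla^2_{\rm ac}\psi_0(x+Z)$. Let $p_\beta$ be the density of $Y$. Concavity of $\log\det$ gives
\[
\E\log\det A\geq\E\log(|G|p_\beta(Y))=:H_x^\beta .
\]
Gaussians maximize entropy for given covariance, so $2H_v\geq e_0-d-\E\log\det\Sigma$. Finally, $\tr(A\Sigma)\geq d+\log\det A+\log\det\Sigma$. These three inequalities and \eqref{eq:second} give
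\[
\mathcal W_\beta''\leq2H_v-H_x^\beta
\]
almost everywhere, and hence in distributions by semiconcavity.

As $\beta\to0$, we have $\mathcal W_\beta\to\mathcal W$ uniformly. The second moments of $Y$ are bounded and converge. Therefore $H_x^\beta$ is uniformly bounded below, and $\liminf H_x^\beta\geq H_x$ by lower semicontinuity of entropy relative to a Gaussian. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mix}}]
(i) Fix $x_0\in G$. By the Bakry--\'Emery criterion, the law proportional to $e^{-|x-x_0|^2/(2D^2)}u$ has log-Sobolev constant at most $D^2$. By the Holley--Stroock lemma, the constant of $u$ is at most $\sqrt e\,D^2$. A log-Sobolev constant $c$ implies $W_2^2\leq2c\,\KL$; see \cite{bgl} for these three results. Hence $W_2^2(\mathrm{law}(X),u)\leq4D^2H_x$. Also $\E|\E[V|X]|^2\leq2H_v$. Consequently
\[
\gamma|\mathcal J|\leq\sqrt{2H_xH_v}\leq\min\big(H/\sqrt2,\ H_x/2+H_v\big).
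\]
The functional $\mathcal L:=H+\gamma\mathcal J/5$ thus lies between $6H/7$ and $8H/7$.

A flight preserves $H$. For a bounded function $\varphi$ and an exponential duration, $\E\int_0^{h_k}\varphi(s)\de s=h\,\E\varphi(h_k)$. By Lemma~\ref{lem:flight}, the flight therefore increases $\gamma\mathcal J$ in expectation by at most $\tau\,\E(2H_v-H_x)$, with the entropies evaluated at its end.

The O step preserves $H_x$ and multiplies $\mathcal J$ by $e^{-\tau}$. By the Gaussian log-Sobolev inequality, it lowers $H_v$ by at least $(1-e^{-2\tau})H_v\geq\frac45\tau H_v$. Taking the expectation over $h_k$ alone, we obtain
\begin{align*}
\E\mathcal L(\rho_k)-\mathcal L(\rho_{k-1})&\leq\tau\,\E\Big[-\frac45H_v+\frac15(2H_v-H_x)+\frac15\Big(\frac{H_x}2+H_v\Big)\Big]\\
&\leq-\frac\tau{10}H(\rho_{k-1})\leq-\frac\tau{12}\mathcal L(\rho_{k-1}).
\end{align*}
Since $\mathcal J(\rho_0)=0$ and $H(\rho_0)\leq\Lambda$, iteration proves (i).

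(ii) Let $\varphi\in L^2(\nu)$ have mean zero, and let $\Pi$ be the Gaussian average over $v$. Put $\varphi_t=\varphi\circ A_c(\cdot\,;-t)$ and $\varphi_t^\perp=\varphi_t-\Pi\varphi_t$. Inside $G$ we have $\partial_t\varphi_t+\la v\cdot\nabla_x\varphi_t\ra=0$ in distributions. The first two velocity moments of this equation are
\[
\partial_t\Pi\varphi_t=-\mathrm{div}_x\Pi(v\varphi_t^\perp),\qquad\nabla_x\Pi\varphi_t=-\partial_t\Pi(v\varphi_t^\perp)-\mathrm{div}_x\Pi(v\otimes v\,\varphi_t^\perp).
\]
On a bounded connected Lipschitz domain, Ne\v cas' inequality bounds the $L^2$ norm of a mean-zero function by a constant times the $H^{-1}$ norm of its gradient \cite[Chapter~IV]{bf}. Applied on $(0,h)\times G$, it gives
\[
h\|\varphi\|^2=\int_0^h\|\varphi_t\|^2\de t\leq C_{G,h}\int_0^h\|\varphi_t^\perp\|^2\de t .
\]
Moreover $\|\mathcal O_\tau\varphi_t\|^2\leq\|\varphi\|^2-(1-e^{-2\tau})\|\varphi_t^\perp\|^2$. The density of $h_k$ is at least $1/(eh)$ on $[0,h]$, so $\E\|\mathcal O_\tau\varphi_{h_k}\|^2\leq e^{-c}\|\varphi\|^2$ for some $c=c(G,h)>0$. Iterate from $\varphi=f-1$, for which $\|\varphi\|^2\leq e^\Lambda$. Relative entropy is bounded by the $\chi^2$ divergence, which proves (ii).
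\end{proof}

\subsection{Proofs of the complexity bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
In cases (i) and (ii), take $N=\lceil12\tau^{-1}\log(2\Lambda/\eps^3)\rceil\leq CL/\tau$. In case (iii), take $N=\lceil(\Lambda+3\log(1/\eps))/c\rceil$. Proposition~\ref{prop:mix} gives $\E\,\KL(\rho_N|\nu)\leq\eps^3$. By the Markov and Pinsker inequalities, with probability at least $1-3\eps$,
\[
\TV(\rho_N,\nu)\leq\eps,\qquad T\leq\bar T:=Nh/\eps,\qquad h_1\geq\eps h .
\]
We work on this event. In each case we choose $\eta$, and then $\delta$ such that the first two terms of \eqref{eq:levels} are each at most $\eta/3$. We let $J\ge1$ be the least integer with $t_J\leq\eta\delta^2/(6d\bar T^2)$. Then Proposition~\ref{prop:error} applies, and
\begin{align}\label{eq:J}
J\leq C\lambda\ell\,\log\Big(2+\frac{d\bar T^2}{\eta\delta^2}\Big).
\end{align}

(i) Take $\eta=e^{-12L}$, and note that $\bar T\leq CDL/\eps$. By Proposition~\ref{prop:edges}(i), we may choose $\delta$ with $\log(D/\delta)\leq C(\Lambda+L+\log m)$. Then \eqref{eq:J} gives
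\[
NJ\leq C\tau^{-1}L^2(\Lambda+L)(\Lambda+L+\log m).
\]
Each of $\tau^{-1}$, $L$, $\Lambda$ and $\log m$ is at most $e^L$. Hence $NJ\sqrt\eta\leq Ce^{5L-6L}\leq C\eps$, and \eqref{eq:main} follows from \eqref{eq:error}.

(ii) Take $\eta=e^{-12L_a}$ and $s_0=\min\{a,\eps h,\eta r/(12K\sqrt d)\}$. Choose $\delta\leq s_0$ so that the last term in Proposition~\ref{prop:edges}(ii), with $\bar T$ in place of $T$, is at most $\eta/6$. This is possible with $\log(D/\delta)\leq CL_a$. Now \eqref{eq:J} gives $NJ\leq C\tau^{-1}L_a^3(\Lambda+L_a)$. As before, $NJ\sqrt\eta\leq C\eps$.

(iii) Put $L'=\Lambda+\log(K/\eps)$ and $\eta=e^{-AL'}$, with $A\geq2$. By Proposition~\ref{prop:edges}(i) and \eqref{eq:J}, we can achieve $NJ\leq C_{G,h}A^3(L')^4$. A sufficiently large $A=A(G,h)$ makes $NJ\sqrt\eta\leq e^{-L'}\leq\eps$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
The smoothed variable lies in $(1-\eps)\Omega$ and is within $3\eps D$ of $X$. We first find a polytope with $(1-\eps)\Omega\subset\bar G\subset\Omega$.

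The support function $\mathfrak h$ of $\Omega$ is $D$-Lipschitz, and it takes values in $[r,D]$ on the unit sphere. Take a net of the sphere with mesh $\eps'=\eps r/(3D)$ and $m\leq(3/\eps')^d$ points. Define $G$ by the inequalities $\la x\cdot\alpha\ra<(1-\eps)\mathfrak h(\alpha)$, for $\alpha$ in the net. Every $x\in G$ satisfies $|x|\leq D/(1-\eps')\le2D$. For every unit vector $\alpha'$ we then have
\[
\la x\cdot\alpha'\ra\leq(1-\eps)\mathfrak h(\alpha')+3D\eps'\leq\mathfrak h(\alpha').
\]
Thus $G\subset\Omega$, and clearly $(1-\eps)\Omega\subset\bar G$.

If $\Omega$ has the special form in the statement, we instead round each right-hand side down to a multiple of $a=\eps r$. Every right-hand side is at least $r$, so the same inclusions hold. This $G$ is of lattice type with mesh $a$, and $m\leq2d^2$.

The smoothed law is a mixture of uniform laws on balls of radius $\eps r$. Its density relative to $u$ is at most $(D/(\eps r))^d$. For one such ball, the left side of \eqref{eq:osc} is at most
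\[
1-\big(1-\delta/(\eps r)\big)_+^d\leq d\delta/(\eps r).
\]
This bound passes to mixtures, because the infimum of an average is at least the average of the infima. The inradius of $G$ lies in $[r/2,r]$. Hence Assumption~\ref{as:data} holds with $\Lambda=d\log(D/(\eps r))$ and $K=d/\eps$.

Apply Theorem~\ref{thm:main} with $\tau=1$, and write $L_0=\log(dD/(r\eps))$. Both $L$ and $L_a$ are at most $CL_0$, and both $\Lambda$ and $\log m$ are at most $CdL_0$. Parts (i) and (ii) give the two counts. A maximal coupling of $Q$ with the smoothed variable gives the stated accuracy.
\end{proof}

\end{document}
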